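# On the Number of Noise Features Tolerated by Optimal Bayesian Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal Bayesian feature selection (OBFS) screens for biomarkers by averaging over all ways of grouping features into correlated blocks. Its filter version, OBF, assumes that features are independent. Both are consistent when the feature set is fixed. We ask what it costs to model correlations among $p$ noise features that are in fact independent, and find that it helps. With sample size $n$ and a fixed prior, the OBF posterior concentrates on the correct feature set if and only if $p=o(n/\log n)$, while the OBFS posterior does so if and only if $p=o((n/\log n)^{3/2})$. For the resulting selection rules, the thresholds are $n$ and $(n\log n)^{3/2}$. OBFS stops identifying the correct blocks much earlier, at $(n/\log n)^{1/4}$, and the gain comes from its spurious blocks, whose number we determine up to constant factors. The results hold for Gaussian noise with $p\le n^\alpha$, $\alpha<2$, under the uniform prior on feature partitions and a broad class of other priors.

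## 1 Introduction

A biomarker discovery study measures many features on few subjects, and most of the features are unrelated to the condition of interest. A screening method must therefore reject a very large number of noise features. Filter methods examine these one at a time. Multivariate methods also examine their combinations, which reveals markers that act jointly but creates many more opportunities for error.

*Optimal Bayesian feature selection* (OBFS) places a prior on partitions of the features into independent blocks (Dalton, 2013; Foroughi pour and Dalton, 2018). A block is "good" if its distribution differs between two classes and "bad" otherwise. *Optimal Bayesian feature filtering* (OBF) allows only blocks of size one. For a fixed feature set, Foroughi pour and Dalton (2019, 2020) proved that both methods are consistent. Their proof for OBFS shows that the posterior identifies the entire partition. They also observe that the good set can be identified when the partition is not, their example being OBF on correlated data.

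Here we consider the opposite mismatch. We add $p$ independent Gaussian noise features to a fixed set of markers, so that the independence assumption of OBF is exactly right for the noise. How large can $p$ be before each method fails? OBF has $p$ chances to mislabel a noise feature. OBFS also has about $p^2$ chances to find a false pair, $p^3$ to find a false triple, and so on. One would expect it to fail first.

Earlier work on Bayesian model selection supports this expectation. In regression, standard coefficient priors combined with fixed inclusion probabilities become inconsistent as the dimension grows (Johnson and Rossell, 2012; Moreno et al., 2015). The usual remedy is a prior that corrects for multiplicity (Scott and Berger, 2010). The closest high-dimensional results concern decomposable Gaussian graphical models, which include block-diagonal ones. Niu et al. (2019) prove graph selection consistency for $p=O(n^\alpha)$ with $\alpha<1/3$, and Lee and Cao (2020) allow $p\gg n$. Both give sufficient conditions, and both use priors that penalize edges strongly enough to recover the whole structure. They do not address inference from a posterior that is dominated by false structure.

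Our main contribution is a set of necessary and sufficient growth conditions, including logarithmic factors, which show that OBFS tolerates about $\sqrt n$ times as many noise features as OBF. Once $p$ exceeds about $\sqrt n$, the posterior places nearly all noise features in spurious bad blocks of size two or three. Labeling such a block good requires many extra parameters, so only the features left as singletons are at risk. We show that OBFS makes as many errors, in order of magnitude, as OBF would make on this smaller number of features. The effect is not due to prior sparsity, since under the uniform prior each feature is good with probability $1/2$.

The proof cannot compare each partition with the true one, whose posterior probability tends to zero. Instead we study how the normalizing constant changes when a few features are added or removed. This is the cavity idea of statistical mechanics (see Aizenman et al., 2003). When blocks have size at most two, the posterior is a monomer-dimer model (Heilmann and Lieb, 1972), and Alberici et al. (2014) solve a mean-field version with random monomer weights. In our setting the block weights are dependent and heavy-tailed, and block sizes may be unrestricted.

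## 2 Gaussian OBFS with Product Partition Priors

Let $F$ be the set of features. The sample has $n$ points, of which $n_y$ are in class $y\in\{0,1\}$, and $\rho=n_0/n$. A *feature partition* $P$ divides $F$ into blocks $A$, each with a label $\tau\in\{\mathrm g,\mathrm b\}$ for good or bad. In the model, blocks are independent and Gaussian. A bad block has one mean and covariance, and a good block has an independent pair for each class.

Each pair $(\mu,\Sigma)$ has a normal-inverse-Wishart prior. Fix $s,\nu,\kappa>0$. Then $\Sigma$ is inverse-Wishart with scale $sI$ and $\kappa^A=\kappa+|A|-1$ degrees of freedom, and $\mu\mid\Sigma\sim N(0,\Sigma/\nu)$. With this choice, the prior on a subset of a block is the marginal of the prior on the block. The marginal density of $N$ points on a block of size $k$ is

$$
\pi^{-Nk/2}\Big(\frac{\nu}{\nu+N}\Big)^{k/2}
\frac{\Gamma_k((\kappa^A+N)/2)}{\Gamma_k(\kappa^A/2)}\,
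s^{k\kappa^A/2}\,
\Big|sI+N\hat\Sigma+\frac{\nu N}{\nu+N}\hat\mu\hat\mu^T\Big|^{-(\kappa^A+N)/2},
\tag{2.1}
$$

where $\hat\mu$ and $\hat\Sigma$ are the maximum likelihood estimates and $\Gamma_k$ is the multivariate gamma function. Let $M_{\mathrm b}(A)$ be (2.1) for the whole sample, and let $M_{\mathrm g}(A)$ be the product of (2.1) over the two classes.

We use a product partition prior (Hartigan, 1990),

$$
\pi(P)\propto\prod_{(A,\tau)\in P}\omega_\tau(|A|).
$$

The weights do not depend on $n$ or $F$. For a maximum block size $K\in\{1,2,\ldots,\infty\}$ and a constant $C_0$, we assume that $0<\omega_\tau(k)\le(2k)^{C_0k}$ for $k\le K$ and that $\omega_\tau(k)=0$ for $k>K$. The case $K=1$ is OBF. The case $K=\infty$ includes the uniform prior, $\omega_\tau\equiv1$, and the Chinese restaurant process with independent block labels. Dividing $\omega_\tau(k)$ by $\omega_{\mathrm b}(1)^k$ does not change the prior, so we take $\omega_{\mathrm b}(1)=1$.

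The posterior is $\pi^*(P)\propto w(P)$, where

$$
w(P)=\prod_{(A,\tau)\in P}w_\tau(A),\qquad
w_\tau(A)=\frac{\omega_\tau(|A|)\,M_\tau(A)}{\prod_{f\in A}M_{\mathrm b}(\{f\})}.
\tag{2.2}
$$

Bad singletons have weight $1$, and we set $M_\tau(\varnothing)=w_\tau(\varnothing)=1$.

Let $\pi^*(G)$ be the posterior probability that the union of the good blocks is $G$, and let $\pi^*(f)$ be the posterior probability that $f$ lies in a good block. The *maximum number correct* (MNC) rule selects $\{f:\pi^*(f)>1/2\}$. The *constrained MNC* (CMNC) rule selects the $D$ features with largest $\pi^*(f)$.

## 3 Consistency

We first recall the target of OBFS, in an equivalent graphical form, and the known result for a fixed feature set. Labels are treated as non-random throughout.

**Definition 1** (Foroughi pour and Dalton, 2020). *Join two features if they are correlated in at least one class. The* unambiguous feature partition $\bar P$ *has the connected components as its blocks. A block is good if its mean vector or covariance matrix differs between the classes. The union of the good blocks is* $\bar G$.

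**Definition 2** (Foroughi pour and Dalton, 2019). *A sample is* balanced *if its points are independent, points in the same class are identically distributed, and* $0<\liminf\rho\le\limsup\rho<1$.

**Theorem 1** (Foroughi pour and Dalton, 2020, Theorem 3 and (3.2)). *Let $F$ be fixed and let the sample be balanced. Suppose that fourth moments are finite, both class covariances have full rank, and $\pi(\bar P)>0$. Then almost surely $w(P)/w(\bar P)\to0$ for every $P\ne\bar P$. The convergence is exponentially fast if $P$ labels a feature of $\bar G$ as bad.*

We now let $F=\bar G\cup V$, where $V$ is a set of $p=p_n$ noise features. Put

$$u=n/\log n.$$

We write w.h.p. for "with probability tending to $1$," and call a selection rule *consistent* if it outputs $\bar G$ w.h.p.

Our main result is the following. Condition (i) allows the markers to be correlated and non-Gaussian. Condition (ii) makes the assumptions of OBF correct for the noise. Condition (iii) specifies a range that contains all of the thresholds.

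**Theorem 2.** *Assume the following.*

*(i) $\bar G$ is fixed. Its features have finite fourth moments and full-rank class covariances, and all blocks of their unambiguous partition $\bar P_0$ are good.*

*(ii) The features in $V$ are independent of each other and of $\bar G$. Feature $f\in V$ is $N(\mu_f,\sigma_f^2)$ in both classes, with $|\mu_f|$, $\sigma_f$ and $1/\sigma_f$ uniformly bounded.*

*(iii) $1\le p\le n^\alpha$ for some $\alpha<2$.*

*(iv) The sample is balanced.*

*(v) The model is that of Section 2, and the blocks of $\bar P_0$ have size at most $K$.*

*Then each property below holds if and only if $p=o(p^\star)$, where $p^\star$ is the corresponding entry.*

| Property | $K=1$ (OBF) | $K=2$ | $3\le K\le\infty$ |
|---|---|---|---|
| $\pi^*(\bar P)\to1$ in probability | $n/\log n$ | $(n/\log n)^{1/4}$ | $(n/\log n)^{1/4}$ |
| $\pi^*(\bar G)\to1$ in probability | $n/\log n$ | $(n/\log n)^{3/2}$ | $(n/\log n)^{3/2}$ |
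| MNC is consistent | $n$ | $n^{3/2}(\log n)^{1/2}$ | $(n\log n)^{3/2}$ |

*CMNC with $D=|\bar G|$ is consistent in all cases.*

The first column is an elementary benchmark. The others come from a description of the posterior in terms of one quantity.

**Definition 3.** *The* effective number of noise features *is*

$$
q=\min_{1\le k\le K}\;p^{1/k}u^{(k-1)/4}.
\tag{3.1}
$$

For OBF, $q=p$. In general the minimum is attained at some $k\le3$ for large $n$, because $p\le u^3$.

We say that a random count $X_n$ *has order* $x_n$ if $X_n/x_n$ is bounded in probability, and $x_n/X_n$ is bounded in probability along every subsequence on which $x_n\to\infty$. In particular, $X_n=0$ w.h.p. if $x_n\to0$.

**Theorem 3.** *Assume (i)–(v), and draw $P$ from $\pi^*$. The following hold under the joint distribution of the sample and $P$.*

*(a) W.h.p., $P$ consists of $\bar P_0$, bad blocks in $V$ of size at most five, and good singletons in $V$.*

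*(b) For each fixed $k\le K$, the number of bad blocks of size $k$ has order $q^ku^{-k(k-1)/4}$.*

*(c) The number of good singletons in $V$ has order $q/u$.*

*(d) MNC selects all of $\bar G$ w.h.p., and the number of noise features it selects has order $q/n$.*

By (b), the number of bad singletons has order $q$. When $K\ge3$, almost all noise features are singletons if $p\ll u^{1/2}$, lie in pairs if $u^{1/2}\ll p\ll u^{3/2}$, and lie in triples if $p\gg u^{3/2}$. For example, take $p\approx n^{5/4}$. OBF under MNC then makes order $n^{1/4}$ false discoveries. OBFS puts almost every feature in a wrong block, yet w.h.p. it selects exactly $\bar G$.

In the proofs, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed quantities in (i)–(v). We write $x\asymp y$ for $cy\le x\le Cy$. Put $a_k=u^{-k(k-1)/4}$ and $R=p/q\ge1$. Then

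$$
a_{k+1}=u^{-k/2}a_k,\qquad q^ka_k\le p\ \text{ for all }k\le K,\text{ with equality for some }k\le3.
\tag{3.2}
$$

For $f\in V$, let $e_f^y$ be its data vector in class $y$, centered and scaled to unit length. Split its total sum of squares about the overall mean into fractions $\theta_{f,0}$ and $\theta_{f,1}$ within the two classes and $\theta_{f,2}$ between them. Define the *coordinates*

$$
z_{f,1}=\sqrt{\frac{n}{2\rho(1-\rho)}}\Big(\frac{\theta_{f,0}}{\theta_{f,0}+\theta_{f,1}}-\rho\Big),\qquad
z_{f,2}=\pm\sqrt{n\theta_{f,2}},\qquad
\xi^y_{fj}=\sqrt{n_y}\,\langle e_f^y,e_j^y\rangle\quad(j\ne f),
$$

where the sign is that of the difference of the class means. Define also

$$
h_f=\frac{e^{|z_f|^2/2}}{n},\qquad
J_{fj}=\frac{e^{(\sqrt\rho\,\xi^0_{fj}+\sqrt{1-\rho}\,\xi^1_{fj})^2/2}}{\sqrt n},\qquad
J'_{fj}=\frac{e^{((\xi^0_{fj})^2+(\xi^1_{fj})^2)/2}}{n}.
$$

Let $L=4\sqrt{\log n}$. Let $\Omega$ be the event that all coordinates lie in $[-L,L]$, and that each noise feature has overall sample mean within $1$ of $\mu_f$ and overall sample variance within a factor $2$ of $\sigma_f^2$.

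*Proof of Theorems 2 and 3.* The proof has seven steps and uses five lemmas, which follow it. Step 1 separates the markers from the noise, and Step 2 treats $\pi^*(\bar P)$. Step 3 shows that adding a noise feature multiplies the weight of a typical partition by a factor of order $R$. Steps 4 and 5 count blocks, Step 6 treats MNC, and Step 7 derives the table.

**Step 1.** Let $\mathcal Z(U)$ be the total weight of all feature partitions of $U\subseteq V$. It increases with $U$, because bad singletons can be added. For $A\subseteq\bar G$ with $|A|\le K$ and non-empty $U\subseteq V$, put $w_\tau(U|A)=w_\tau(A\cup U)/w_\tau(A)$. The partitions of $F$ that restrict to a given partition $P_0$ of $\bar G$ have total weight at most

$$
w(P_0)\,\mathcal Z(V)\prod_{(A,\tau)\in P_0}\Big(1+\sum_U w_\tau(U|A)\Big).
$$

By Lemma 3, the product is at most $n^C$ w.h.p., and it tends to $1$ in probability if all blocks of $P_0$ are good. The partitions made of $\bar P_0$ and a partition of $V$ have total weight $w(\bar P_0)\mathcal Z(V)$. By Theorem 1 applied to $\bar G$, their posterior probability tends to $1$.

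The same bounds show that, for $f\in\bar G$, $1-\pi^*(f)$ is w.h.p. smaller than any given power of $1/n$. For all $f\in V$ simultaneously, Lemma 3 gives w.h.p.

$$
\mathcal Z(V)\le\mathcal Z(V\setminus\{f\})\sum_{\tau}\sum_{U\ni f}w_\tau(U)\le n^C\mathcal Z(V\setminus\{f\}),
$$

and hence $1-\pi^*(f)\ge n^{-C}$. Thus CMNC is consistent, and MNC selects all of $\bar G$ w.h.p.

Let $K_0\ge5$ be the constant in Lemma 3. Partitions of $V$ with a block larger than $K_0$ contribute a fraction of $\mathcal Z(V)$ that is at most $\sum_\tau\sum_{|U|>K_0}w_\tau(U)$, which tends to $0$ in probability. In the remaining steps and in Lemmas 4 and 5, we replace $K$ by $\min(K,K_0)$. This does not change $q$.

A *configuration* on $U\subseteq V$ is a feature partition of $U$ with blocks of size at most $K$. Write $Z(\mathcal C)$ for the total weight of a set $\mathcal C$ of configurations. Write $Z_U$ for the total weight of all configurations on $U$, and $Z_U(\cdot)$ for the weight of those satisfying a condition. Let $\Pi(P)=w(P)/Z_V$ and $\mathbb Q(\cdot)=\mathrm E\,\Pi(\cdot)$. We have shown that

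$$
\text{the total variation distance between }\pi^*\text{ and the law of }\bar P_0\cup P,\ P\sim\Pi,\text{ tends to }0\text{ in probability.}
\tag{3.3}
$$

It therefore suffices to study $\Pi$. Let $N_k(P)$ be the number of bad blocks of size $k$, and define

$$
r(P)=1+\sum_{k<K}u^{-k/2}N_k(P).
$$

Up to constants, $r(P)$ is the typical factor by which $w(P)$ grows when a new feature is inserted in all possible ways. Inserting or deleting one feature changes $r$ by at most $u^{-1/2}$.

**Step 2.** The configuration of bad singletons has probability $1/Z_V$. Also, $\log Z_V$ is at most the sum of the weights of all labeled blocks other than bad singletons. By Lemma 2,

$$
\mathrm E[1_\Omega\log Z_V]\le C\sum_{k=2}^Kp^ka_k+C\sum_{k=1}^Kp^ku^{-k(k+1)/2}.
$$

This tends to $0$ if $p=o(u^{1/4})$, and then $\pi^*(\bar P)\to1$. Both theorems follow when $p<n^{1/5}$. By passing to subsequences, we may assume from now on that $p\ge n^{1/5}$.

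Conversely, suppose that $K\ge2$ and that $p/u^{1/4}$ is bounded away from $0$ along a subsequence. Apply Lemma 5 with $k=2$, with $\mathcal C$ containing only the configuration of bad singletons, and with $\lambda=1+pu^{-1/2}$. With probability at least $1/2$,

$$
Z_V\ge1+c\,p^2u^{-1/2}/\lambda^2,
$$

which is bounded away from $1$. This proves the first row of the table for $K\ge2$.

**Step 3.** We show that, for fixed $t\ge2$ and $0<\epsilon<1$,

$$
\mathbb Q(r\ge tR)\le Ct^{-2}+o(1),\qquad
\mathbb Q(r\le\epsilon R)\le C\sqrt\epsilon+o(1).
\tag{3.4}
$$

If $r\ge tR$, then $\sum_{k<K}u^{-k/2}N_k\ge tR/2$. Apply Markov's inequality, Lemma 4 with $\lambda=tR$, and Lemma 2. This gives

$$
\mathbb Q(r\ge tR)\le\frac{C}{tR}\sum_{k<K}\frac{u^{-k/2}p^ka_k}{(tR)^k}+o(1)
\le\frac{C}{t^2R}\sum_{k<K}q^ka_{k+1}+o(1).
$$

By (3.2), $q^ka_{k+1}\le R$, which proves the first bound.

For the second, let $\mathcal C=\{r\le\epsilon R\}$. This set is empty unless $\epsilon R\ge1$. Choose $k$ with $q^ka_k=p$. A configuration has at most $p$ blocks, so

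$$
\sum_{|A|=k}w_{\mathrm b}(A)Z_{V\setminus A}\le pZ_V.
$$

Combine this with Lemma 5. With probability at least $1-C/t-o(1)$,

$$
\Pi(\mathcal C)\le\frac{Ct(\epsilon R)^kp}{p^ka_k}=Ct\epsilon^k.
$$

Taking $t=\epsilon^{-1/2}$ proves the second bound.

**Step 4.** Let $X$ be the number of blocks of size $k$ with label $\tau$. Put $\bar x=q^ka_k$ if $\tau=\mathrm b$, and $\bar x=q^ku^{-k(k+1)/2}$ if $\tau=\mathrm g$. By (3.4), Lemma 4 with $\lambda=\epsilon R$, and Lemma 2,

$$
\mathbb Q(X\ge x)\le C\sqrt\epsilon+C\epsilon^{-k}\bar x/x+o(1)
$$

uniformly in $x>0$. Hence $X/\bar x$ is bounded in probability.

If $K\ge2$, then $q\le n^{5/4}$, so $\bar x\to0$ for good blocks with $k\ge2$. If $K\ge3$, then $q\le n^{7/6}$, so $\bar x\to0$ for bad blocks with $k\ge6$. This proves Theorem 3(a) and the upper bounds in (b) and (c). It also proves that $\pi^*(\bar G)\to1$ if $q=o(u)$.

**Step 5.** Let $X$ count either the bad blocks of size $k$ or the good singletons, with $k=1$ in the latter case. Let $\mathcal C=\{r\le tR,\ X\le x\}$, and let $\mathcal C_A$ be the set of restrictions of these configurations to $V\setminus A$. Deleting the $k$ features of $A$ and restoring them as one block increases $X$ by at most $k+1$. Therefore

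$$
\sum_{|A|=k}w_\tau(A)Z(\mathcal C_A)\le(x+k+1)Z_V.
$$

By Lemma 5, for any fixed $t'\ge1$, with probability at least $1-C/t'-o(1)$,

$$
\Pi(\mathcal C)\le Ct't^k(x+k+1)/\bar x.
$$

Suppose that $\bar x\to\infty$, and take $x=\delta\bar x$. Then (3.4) gives

$$
\limsup_n\mathbb Q(X\le\delta\bar x)\le Ct^{-2}+C/t'+Ct't^k\delta.
$$

Choosing $t$ and $t'$ large and then $\delta$ small completes (b) and (c).

Now suppose only that $q/u\ge c_0>0$ along a subsequence. Let $\mathcal N$ be the set of configurations with no good block, and let $\mathcal C=\mathcal N\cap\{r\le tR\}$. The sum $\sum_fw_{\mathrm g}(\{f\})Z(\mathcal C_{\{f\}})$ counts distinct configurations outside $\mathcal N$. Fix $t$ large, and use (3.4) and Lemma 5. With probability at least $1/2$,

$$
1-\Pi(\mathcal N)\ge c\,c_0\,\Pi(\mathcal C)\ge c\,c_0\big(\Pi(\mathcal N)-1/2\big).
$$

So $\Pi(\mathcal N)$ does not tend to $1$. Thus $\pi^*(\bar G)\to1$ if and only if $q=o(u)$.

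**Step 6.** Combine (3.3), (3.4), Theorem 3(a), and Lemmas 2 and 4. With probability at least $1-C\sqrt\epsilon-o(1)$,

$$
\pi^*(f)\le\frac14+\frac{Ch_f}{\epsilon R}\qquad\text{for all }f\in V.
\tag{3.5}
$$

A selected noise feature must then have $h_f\ge c\epsilon R$. If $z_f$ were standard Gaussian, the event $h_f\ge x$ would have probability $1/(nx)$ for $x\ge1/n$. By Lemma 1, the expected number of such features on $\Omega$ is therefore at most $Cq/(\epsilon n)$. This gives the upper bound in (d), and consistency of MNC when $q=o(n)$.

For the lower bound, fix $t,t'\ge2$. Call $f$ *extreme* if $z_f\in[-L,L]^2$ and $h_f\ge t'tR$. By Lemma 1, and since $nR\le n^3$, the number of extreme features is binomial with mean $(1+o(1))q/(nt't)$.

Let $\mathcal C=\{r\le tR\}$. Let $\bar W_f$ be the average of $1+\sum_B\prod_{j\in B}J_{fj}$ over $P'\in\mathcal C_{\{f\}}$, with weights $w(P')$. Here $B$ ranges over the bad blocks of $P'$ of size less than $K$. On $\Omega$, Lemma 2 shows that the configurations in $\mathcal C$ that label $f$ bad have total weight at most $C\bar W_fZ(\mathcal C_{\{f\}})$. It also shows that $Z_V\ge ch_fZ(\mathcal C_{\{f\}})$. Hence

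$$
\Pi(f\text{ is bad},\ r\le tR)\le C\bar W_f/h_f.
\tag{3.6}
$$

By Lemma 1, the expectation of $1_\Omega\bar W_f$ given $z_f$ and the other features is at most $CtR$. Condition on all of the $z_f$. For extreme $f$, the right side of (3.6) has expectation at most $C/t'$ on $\Omega$. Two applications of Markov's inequality show that, with conditional probability at least $1-C/t'$, either $\Omega$ fails or (3.6) is at most $1/8$ for at least half of the extreme features.

By (3.4), $\Pi(r>tR)\le1/8$ except with probability $Ct^{-2}+o(1)$. The distance in (3.3) is at most $1/8$ w.h.p. When these events and $\Omega$ all hold, at least half of the extreme features have $\pi^*(f)\ge5/8$ and are selected. Taking $t$ and $t'$ large completes (d).

Suppose only that $q/n\ge c_0>0$ along a subsequence. Fix $t'$ so that the conditional failure probability $C/t'$ is at most $1/2$. An extreme feature exists with probability at least $c_1/t$, where $c_1>0$ does not depend on $t$. So MNC selects a noise feature with probability at least

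$$
\frac{c_1}{2t}-\frac{C}{t^2}-o(1).
$$

For large fixed $t$, this is bounded away from $0$. Thus MNC is consistent if and only if $q=o(n)$.

**Step 7.** By (3.1), $q=o(x)$ if and only if $p=o(\max_kx^ka_k)$, where $k\le\min(K,3)$. For $x=u$, the terms for $k=1,2,3$ are $u$, $u^{3/2}$ and $u^{3/2}$. For $x=n$, they are $n$, $n^{3/2}(\log n)^{1/2}$ and $(n\log n)^{3/2}$. This gives the last two rows. When $K=1$, $\pi^*(\bar P)=\pi^*(\bar G)$, which gives the remaining entry. ∎

The lemmas assume (i)–(v). We write $\gamma$ for standard Gaussian measure in any dimension. "The cube" is the set on which all coordinates lie in $[-L,L]$.

**Lemma 1.**

*(a) Fix $f\in V$ and condition on all other features. In each class $y$, take $d\le n^{1/10}$ centered unit vectors determined by the other features, with pairwise inner products at most $L/\sqrt{n_y}$ in absolute value. Let $\xi\in\mathbb R^{2d}$ collect their inner products with $\sqrt{n_y}\,e_f^y$. Then $z_f$ and $\xi$ are independent. Uniformly on the cube, each has density $1+o(1)$ times that of $\gamma$.*

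*(b) $\Omega$ holds w.h.p.*

*(c) Let $A\subseteq V$ have bounded size. Let $\Phi\ge0$ be a function of a bounded number of coordinates, each of which involves a feature of $A$. Then*

$$
\mathrm E[1_\Omega\Phi\mid\text{features outside }A]\le C\int_{\rm cube}\Phi\,d\gamma.
$$

*If the coordinates involve only features of $A$, then also $\mathrm E\,\Phi\ge c\int_{\rm cube}\Phi\,d\gamma$.*

*(d) If $\ell\asymp\sqrt{\log n}$, the $\gamma$-integrals of $J_{fj}$, $J'_{fj}$ and $h_f$ over $[-\ell,\ell]^2$ are within constant factors of $u^{-1/2}$, $u^{-1}$ and $u^{-1}$, respectively.*

*Proof.* (a) By Gaussianity, $e_f^0$, $e_f^1$, $z_{f,1}$ and $z_{f,2}$ are independent, and their laws do not depend on $\mu_f$ or $\sigma_f$. The vector $e_f^y$ is uniform on the unit sphere of a space of dimension $N=n_y-1$. Its inner products with $d$ vectors having Gram matrix $\Xi$ have density

$$
\frac{\Gamma(N/2)}{\pi^{d/2}\Gamma((N-d)/2)}\,|\Xi|^{-1/2}\big(1-x^T\Xi^{-1}x\big)^{(N-d-2)/2}.
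$$

Here $\|\Xi-I\|\le dL/\sqrt{n_y}$. After scaling by $\sqrt{n_y}$, the logarithm of the ratio to the Gaussian density is $O(d^2L^3/\sqrt n)=o(1)$ on the cube.

The same formula applies to $z_{f,2}/\sqrt n$, which is one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Finally, $\theta_{f,0}/(\theta_{f,0}+\theta_{f,1})$ is beta with parameters $(n_0-1)/2$ and $(n_1-1)/2$. Stirling's formula and a Taylor expansion at $\rho$ give the claim for $z_{f,1}$, with logarithmic error $O(L^3/\sqrt n)$.

(b) Each coordinate has a unimodal density with mode in $[-L,L]$, supported on an interval of length $O(\sqrt n)$. At $\pm L$ this density is $O(n^{-8})$. So each coordinate leaves $[-L,L]$ with probability $O(n^{-7})$, and there are $O(n^4)$ coordinates. Each remaining requirement of $\Omega$ fails with exponentially small probability.

(c) Let $B$ be the set of features outside $A$ that appear in $\Phi$. Reveal the features of $A$ one at a time. Apply (a) to each, using the vectors of $B$ and of the earlier members of $A$. Provided the coordinates within $B$ lie in the cube, as they do on $\Omega$, the new coordinates have joint density within a constant factor of that of $\gamma$ on the cube. Integrating gives both bounds.

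(d) For $J'_{fj}$ and $h_f$, the exponential cancels the Gaussian density, leaving a constant times $\ell^2/n$. For $J_{fj}$, it cancels the density in one direction, leaving a quantity $\asymp\ell/\sqrt n$. ∎

**Lemma 2.** *Let $\phi_f$ be the true density of the data for $f\in V$, evaluated at those data. On $\Omega$, $M_{\mathrm b}(\{f\})\ge c\phi_f/n$. Also on $\Omega$, uniformly over $A\subseteq V$ of bounded size $k\le K$,*

$$
w_{\mathrm b}(A)\asymp\prod_{\{f,j\}\subseteq A}J_{fj},\qquad
w_{\mathrm g}(A)\asymp\prod_{f\in A}h_f\prod_{\{f,j\}\subseteq A}J'_{fj}.
$$

*Consequently, $\mathrm E[1_\Omega w_{\mathrm b}(A)]\le Ca_k$ and $\mathrm E[1_\Omega w_{\mathrm g}(A)]\le Cu^{-k(k+1)/2}$.*

*Proof.* Suppose that $\hat\mu$, $\hat\Sigma$ and $\hat\Sigma^{-1}$ are bounded. The determinant in (2.1) is then $|N\hat\Sigma|(1+O(1/N))$. By Stirling's formula, (2.1) is within a constant factor of

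$$
N^{-k(k+3)/4}(2\pi e)^{-Nk/2}|\hat\Sigma|^{-N/2},
\tag{3.7}
$$

which is the approximation of Schwarz (1978). On $\Omega$, this applies in each class and to the whole sample. For $k=1$, (3.7) is $N^{-1}$ times the maximized likelihood, which gives the first claim.

By (3.7), $w_{\mathrm b}(A)\asymp n^{-k(k-1)/4}|\hat C|^{-n/2}$, where $\hat C$ is the overall sample correlation matrix. On $\Omega$,

$$
\hat C_{fj}=\sum_{y}\sqrt{\theta_{f,y}\theta_{j,y}}\,\frac{\xi^y_{fj}}{\sqrt{n_y}}+\frac{z_{f,2}z_{j,2}}{n}
=\frac{\sqrt\rho\,\xi^0_{fj}+\sqrt{1-\rho}\,\xi^1_{fj}}{\sqrt n}+O(L^2/n).
$$

Moreover, $-n\log|\hat C|=n\sum_{f<j}\hat C_{fj}^2+O(L^3/\sqrt n)$. This proves the formula for $w_{\mathrm b}$.

The same expansion within each class gives the factors $J'_{fj}$ in $w_{\mathrm g}$. The remaining factor for feature $f$ is

$$
\frac{M_{\mathrm g}(\{f\})}{M_{\mathrm b}(\{f\})}
\asymp\frac1n\Big(\frac{\rho}{\theta_{f,0}}\Big)^{n_0/2}\Big(\frac{1-\rho}{\theta_{f,1}}\Big)^{n_1/2}
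=\frac1n\,e^{|z_f|^2/2+O(L^3/\sqrt n)}.
$$

The expectations follow from Lemma 1(c) and (d). ∎

**Lemma 3.** *There is a constant $K_0\ge5$ such that the following hold for each label $\tau$ and each $A\subseteq\bar G$ with $|A|\le K$. Sums are over non-empty $U\subseteq V$.*

*(a) $\sum_{|U|>K_0}w_\tau(U|A)\to0$ in probability, and $\sum_Uw_\tau(U|A)\le n^C$ w.h.p.*

*(b) If $A\ne\varnothing$, then $\sum_Uw_{\mathrm g}(U|A)\to0$ in probability.*

*Proof.* (a) We sum square roots of likelihood ratios, as in Walker (2004). Condition on the data for $\bar G$, and put

$$
\Lambda_U=\frac{M_\tau(A\cup U)/M_\tau(A)}{\prod_{f\in U}\phi_f}.
$$

By Lemma 2 and the bound on $\omega_\tau$, we have $w_\tau(U|A)\le n^{C|U|}\Lambda_U$ on $\Omega$. The numerator of $\Lambda_U$ is a probability density in the data for $U$. So $\mathrm E\Lambda_U^{1/2}$ is a Hellinger affinity, which can only increase when the data are replaced by a statistic.

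Let $N=n_0-1-|A|$ and $d=\min(|U|,\lfloor N/8\rfloor)$. Let $H$ have $N$ orthonormal columns, orthogonal to the constant vector and to the class $0$ data for $A$. Our statistic is the $N\times d$ matrix $Y$ obtained by applying $H^T$ to the class $0$ data for $d$ features of $U$.

Under the true distribution, the columns of $Y$ are independent $N(0,\sigma_f^2I)$. Under the model, its rows are conditionally independent $N(0,\Psi)$, where $\Psi$ is the covariance of these $d$ features given $A$. This Schur complement is inverse-Wishart with scale $sI$ and $\kappa'=\kappa+|A|+d-1$ degrees of freedom, and it is independent of the parameters of $A$ (Dawid, 1981). With $\beta=(N+\kappa')/4$, the model density of $Y$ is therefore

$$
\pi^{-Nd/2}s^{d\kappa'/2}\frac{\Gamma_d(2\beta)}{\Gamma_d(\kappa'/2)}\,|sI+Y^TY|^{-2\beta}
\le e^{Cd^2}\pi^{-Nd/2}\,\Gamma_d(2\beta)\,|Y^TY|^{-2\beta}.
$$

Use this bound in the affinity. Rescaling the columns to unit variance contributes $\prod_f\sigma_f^{-\kappa'/2}\le e^{Cd^2}$. For a standard Wishart matrix $W$ with $N$ degrees of freedom, $\mathrm E|W|^{-\beta}=2^{-\beta d}\Gamma_d(N/2-\beta)/\Gamma_d(N/2)$ whenever $N/2-\beta>(d-1)/2$ (Muirhead, 1982). This condition holds because $d\le N/8$. Thus

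$$
\begin{aligned}
\mathrm E\Lambda_U^{1/2}
&\le e^{Cd^2}(2\pi^2)^{-Nd/4}\,\Gamma_d(2\beta)^{1/2}\int|Y^TY|^{-\beta}e^{-\operatorname{tr}(Y^TY)/4}\,dY\\
&\le e^{Cd^2}\prod_{i=0}^{d-1}
\frac{2^{N/4}\,\Gamma\big(\frac N2+\frac{\kappa'-i}2\big)^{1/2}\,\Gamma\big(\frac N4-\frac{\kappa'}4-\frac i2\big)}{\Gamma\big(\frac N2-\frac i2\big)}.
\end{aligned}
$$

For $x\ge2$ and $|v|\le x/2$, we have $\Gamma(x+v)=\Gamma(x)x^ve^{O(|v|)}$. Also, $2^{N/4}\Gamma(N/4)/\Gamma(N/2)^{1/2}\asymp N^{-1/4}$. So the $i$th factor is at most $e^{Cd}N^{-(i+1)/4}$, and

$$
\mathrm E\Lambda_U^{1/2}\le e^{Cd^2}N^{-d(d+1)/8}\le n^{-d^2/10}.
$$

It follows that, for a constant $C_1$,

$$
\sum_{|U|=k}\mathrm E\big[1_\Omega w_\tau(U|A)^{1/2}\big]\le n^{C_1k-d^2/10}.
$$

Choose an integer $K_0\ge\max(5,20C_1)$. For $K_0<k\le p$ we have $d^2\ge20C_1k$, because either $d=k$, or $d\ge cn$ and $k\le n^\alpha$. The sum over these $k$ tends to $0$, and the sum over $k\le K_0$ is polynomially bounded. Markov's inequality and $\sum w\le(\sum w^{1/2})^2$ give (a).

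(b) By (a), it suffices to consider $|U|\le K_0$. W.h.p., the class sample means, covariances and inverse covariances of $A$ are bounded. Orthonormalize the centered data for $A$ in each class, and call the resulting vectors $e_j^y$, $j\in A$. Use them to define $\xi_{fj}^y$ and $J'_{fj}$ for $f\in V$. As in Lemma 1(b), these additional coordinates lie in $[-L,L]$ w.h.p.

On the intersection of these events with $\Omega$, (3.7) and the determinant expansion in Lemma 2 give

$$
w_{\mathrm g}(U|A)\le C\prod_{f\in U}h_f\prod_{\{f,j\}}J'_{fj}.
$$

The second product is over the pairs in $A\cup U$ that meet $U$, and there are at least $|U|$ of them. By the argument for Lemma 1(c), the expectation on this intersection is at most $Cu^{-2|U|}$. Summing over $U$ gives at most $C\sum_{k=1}^{K_0}(p/u^2)^k$, which tends to $0$. ∎

In the last two lemmas, $K$ is finite. Fix $0<\eta\le1/(10K)$ with $\alpha+\eta^2<2$, and call a coordinate *small* if its absolute value is at most $\eta\sqrt{\log n}$. When their coordinates are small,

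$$
J_{fj}\le n^{-1/2+\eta^2},\qquad J'_{fj}\le n^{-1+\eta^2},\qquad h_f\le n^{-1+\eta^2}.
\tag{3.8}
$$

**Lemma 4.** *Let $\lambda=\lambda_n>0$ be non-random. W.h.p., simultaneously for both labels $\tau$ and all $A\subseteq V$ with $1\le|A|\le K$,*

$$
\Pi(A\text{ is a block with label }\tau,\ r\ge\lambda)\le C\,w_\tau(A)\,\lambda^{-|A|}.
$$

*Proof.* The left side is at most $w_\tau(A)Z_{V\setminus A}/Z_V\le w_\tau(A)$, so we may assume that $\lambda>2$.

Fix $U\subset V$, $f\in V\setminus U$, and a configuration $P$ on $U$. Condition on all features other than $f$. Call $P$ *deficient* if $\Omega$ holds and the extensions of $P$ to $U\cup\{f\}$ have total weight less than $c_2r(P)w(P)$. We claim that, for a sufficiently small constant $c_2>0$,

$$
\mathrm P(P\text{ is deficient})\le2p\exp(-n^{1/20}).
\tag{3.9}
$$

If $r(P)\le2$, adding $f$ as a bad singleton already gives enough weight. Otherwise, some $k<K$ satisfies $u^{-k/2}N_k\ge r(P)/(2K)$, so $N_k\ge u^{1/2}/K$. Arrange at least half of the bad blocks of size $k$ into disjoint groups of $\lfloor n^{1/11}\rfloor$ blocks. For a block $B$, let $Y_B=\prod_{j\in B}J_{fj}$ if all coordinates in this product are small, and let $Y_B=0$ otherwise.

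Under $\gamma$, the $Y_B$ are independent with mean $\asymp u^{-k/2}$. By (3.8), they are at most $n^{-k/2+1/100}$. By the Chernoff bound, the sum over a group is below half of its mean with $\gamma$-probability at most

$$
\exp(-cn^{1/11-1/100})\le\exp(-n^{1/20}).
$$

By Lemma 1(a), the actual probability that this happens and $\Omega$ holds is at most twice as large. There are at most $p$ groups. If $\Omega$ holds and no group fails, Lemma 2 shows that inserting $f$ into these blocks gives total weight at least

$$
c\,w(P)\sum_BY_B\ge c\,w(P)\,u^{-k/2}N_k\ge c\,w(P)\,r(P).
$$

This proves (3.9).

For $0\le i\le2K$, put $\lambda_i=\lambda-iu^{-1/2}\ge\lambda/2$. The weights of configurations on $U$ do not depend on feature $f$. By (3.9) and Markov's inequality, deficient configurations carry more than half of $Z_U(r\ge\lambda_i)$ with probability at most $4p\exp(-n^{1/20})$. Distinct configurations have distinct extensions. Outside this event, we therefore have on $\Omega$

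$$
Z_{U\cup\{f\}}(r\ge\lambda_{i+1})\ge c\lambda\,Z_U(r\ge\lambda_i).
$$

There are polynomially many triples $(U,f,i)$ with $|V\setminus U|\le K$ and $i<2K$, so w.h.p. this holds for all of them. Inserting the features of $A$ one at a time gives

$$
Z_V\ge(c\lambda)^{|A|}Z_{V\setminus A}(r\ge\lambda_K).
$$

The probability in the lemma is at most $w_\tau(A)Z_{V\setminus A}(r\ge\lambda_K)/Z_V$, and the result follows. ∎

**Lemma 5.** *Suppose that $p\ge n^{1/5}$. Take either $\tau=\mathrm b$, $1\le k\le K$ and $T=p^ka_k$, or $\tau=\mathrm g$, $k=1$ and $T=p/u$. Let $\lambda\ge1$ be non-random, and let $\mathcal C$ be a non-random set of configurations on $V$ with $r\le\lambda$. Let $\mathcal C_A$ be the set of their restrictions to $V\setminus A$. For each $t\ge1$, with probability at least $1-C/t-o(1)$,*

$$
\sum_{|A|=k}w_\tau(A)\,Z(\mathcal C_A)\ge\frac{c\,T}{t\lambda^k}\,Z(\mathcal C).
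$$

*Proof.* Assume that $\mathcal C$ is non-empty. Put $\tilde w(A)=\prod_{\{f,j\}\subseteq A}J_{fj}$ if $\tau=\mathrm b$, and $\tilde w(\{f\})=h_f$ if $\tau=\mathrm g$. In either case, set $\tilde w$ to $0$ unless all coordinates in its definition are small. By Lemma 2, $w_\tau\ge c\tilde w$ on $\Omega$.

By Lemma 1 and (3.8), $\mathrm E\tilde w\ge cT/p^k$ and $\tilde w\le n^{1/100}T/p^k$. The average of $\tilde w(A)$ over $|A|=k$ is a U-statistic in the i.i.d. variables $(z_f,e_f^0,e_f^1)$. Its variance is at most $(k/p)\operatorname{Var}\tilde w$ (Hoeffding, 1948), which is $o((\mathrm E\tilde w)^2)$. Hence, w.h.p.,

$$
\sum_A\tilde w(A)\ge cT.
\tag{3.10}
$$

For $P'\in\mathcal C_A$ and $f\in A$, define

$$
W_f(P')=1+h_f+\sum_{B\text{ bad}}\ \prod_{j\in B}J_{fj}+h_f\sum_{B\text{ good}}\ \prod_{j\in B}J'_{fj},
$$

where the sums are over blocks of $P'$ of size less than $K$.

In an extension of $P'$ to $V$, each $f\in A$ either joins a block of $P'$ or lies in a new bad or good block. These choices correspond to the terms of $W_f(P')$. Given the choices, the new blocks can be formed in a bounded number of ways. If $\tilde w(A)>0$, every factor $J$ or $J'$ for a pair within $A$ is at most $1$, by (3.8). So on $\Omega\cap\{\tilde w(A)>0\}$, Lemma 2 bounds the total weight of the extensions by $Cw(P')\prod_{f\in A}W_f(P')$. On this event,

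$$
Z(\mathcal C)\le C\,\bar W_A\,Z(\mathcal C_A),
\tag{3.11}
$$

where $\bar W_A$ is the average of $\prod_{f\in A}W_f(P')$ over $\mathcal C_A$ with weights $w(P')$.

Condition on the features outside $A$, which fixes these weights, and expand $\tilde w(A)\prod_fW_f(P')$. If $\tau=\mathrm b$, the factors in each term involve distinct coordinates, so Lemma 1(c) lets us integrate them separately. By Lemma 1(d), the integral of $W_f(P')$ over the cube is at most

$$
C\big(r(P')+u^{-1}+pu^{-2}\big)\le C\lambda.
$$

If $\tau=\mathrm g$, first replace $h_f$ in $W_f$ by its bound in (3.8). The same estimate then holds, because $pn^{-1+\eta^2}/u\to0$. In both cases,

$$
\mathrm E\Big[1_\Omega\sum_A\tilde w(A)\bar W_A\Big]\le C\lambda^kT.
$$

So $\sum_A\tilde w(A)\bar W_A\le t\lambda^kT$ with probability at least $1-C/t-o(1)$. By (3.11), the Cauchy–Schwarz inequality and (3.10),

$$
\sum_Aw_\tau(A)Z(\mathcal C_A)
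\ge cZ(\mathcal C)\sum_A\frac{\tilde w(A)}{\bar W_A}
\ge cZ(\mathcal C)\,\frac{\big(\sum_A\tilde w(A)\big)^2}{\sum_A\tilde w(A)\bar W_A}
\ge\frac{cT}{t\lambda^k}Z(\mathcal C).\qquad∎
$$

## 4 Conclusion

For a fixed feature set, OBFS finds the good features by finding the correct partition. With many noise features, these two tasks separate. The partition is lost at $p\asymp(n/\log n)^{1/4}$, while the posterior continues to concentrate on the good set until $p\asymp(n/\log n)^{3/2}$. Between these thresholds, a posterior draw contains spurious bad blocks, but its good blocks are exactly right w.h.p.

The spurious blocks act as a partial correction for multiplicity. OBF selects a noise feature when $h_f$ exceeds a constant. By (3.5) and (3.6), OBFS raises this cutoff to order $p/q$. Our comparison is between fixed priors, and a filter whose prior odds are scaled by $q/p$ would have a cutoff of the same order. We expect the higher cutoff to apply also to markers whose effects shrink with $n$, but we have not analyzed that case.

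Several extensions remain open. We assumed independent Gaussian noise, and correlated or heavy-tailed noise may change the exponents. We have not treated $p$ of order $n^2$ or larger, where our bounds on very large blocks no longer suffice. It would also be useful to know which of the fast approximations to OBFS retain its tolerance to noise.
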